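# Computational Lower Bounds for the Noiseless Random Sparse Planted Vector Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $n$ samples in $\mathbb R^d$ that are standard Gaussian except along one hidden direction, where they are exactly $\rho$-sparse Rademacher. Ding and Hua [DH23] proved a Statistical Query (SQ) lower bound for $n\ll\rho^2d^2$, and observed that lattice basis reduction surpasses it once $n\ge d+1$. Exhaustive search needs only $O(\rho d\log d)$ samples, so a better efficient algorithm could conceivably surpass it by much more.

We give reductions which rule this out for $\log^3 d/\sqrt d\le\rho=o(1)$.

- Under the partite planted clique conjecture, no polynomial-time test succeeds with $o(d/\log d)$ samples, even without noise.
- For $n\le(1-\delta)d$, the noiseless problem is computationally equivalent to the spiked Wigner model, up to a constant factor in the signal-to-noise ratio.
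- With $d-1$ samples, the noiseless model is statistically indistinguishable from a model with inverse polynomial noise. With $d$ samples, it can be solved in polynomial time.

The main tool is a decomposition of random matrices. Up to exponentially small total variation error, a Wishart matrix of proportional dimensions is the sum of a GOE matrix of comparable variance and an independent matrix, and conversely.

## 1 Introduction

In the Random Sparse Planted Vector problem, a sparse vector $x\in\mathbb R^n$ is mixed with $d-1$ Gaussian vectors by an unknown rotation, and we want to find it. For $d^{-1/2}\ll\rho\ll1$, spectral methods succeed with about $\rho^2d^2$ samples. This is matched by lower bounds against low degree polynomials [MW21] and SQ algorithms [DH23].

When the entries of $x$ take exactly three values, both lower bounds give the wrong prediction. The Lenstra–Lenstra–Lovász (LLL) algorithm recovers $x$ from $d+1$ samples [ZSWB22]; see also [DK22].

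For dense $\pm1$ vectors, about $d$ samples are needed for information-theoretic reasons [ZSWB22]. For sparse vectors, $O(\rho d\log d)$ samples already determine $x$ up to sign (Lemma 5.3). The SQ and low degree bounds are poor evidence of hardness between $\rho d$ and $d$, since they are known to fail on this very distribution.

**Question 1.1.** By how much can a polynomial-time algorithm surpass the SQ lower bound for the noiseless problem? In particular, can it use polynomially fewer than $d$ samples?

We show that, under a planted clique assumption, lattice reduction is optimal up to a logarithmic factor. Reductions from planted clique usually leave Gaussian noise on the signal. Ours outputs samples whose hidden coordinate lies exactly in $\{0,\pm1/\sqrt\rho\}$.

### 1.1 Models

Write $x\sim BR(n,\rho)$ if the entries of $x$ are independent, equal to each of $\pm1/\sqrt\rho$ with probability $\rho/2$, and zero otherwise. We use the model of [DH23].

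**Model 1.2 (Sparse planted vector).** For $x\in\mathbb R^n$ and $\sigma\ge0$, let $\mathcal P_\sigma(x)$ be the law of
$$Z=[\,x+\sigma v_0,\ v_1,\dots,v_{d-1}\,]\,R\in\mathbb R^{n\times d},$$
where the $v_i\sim\mathcal N(0,I_n)$ and the Haar orthogonal matrix $R$ are independent. Let $\mathcal P_\sigma$ be the mixture over $x\sim BR(n,\rho)$. Let $\mathcal Q$ be the law of a standard Gaussian $n\times d$ matrix.

The samples are the rows of $Z$, and the hidden direction $u$ is the first row of $R$. When $\sigma=0$ we have $Zu=x$. For $n\le d$ the columns of $Z$ span $\mathbb R^n$, so the information about $x$ is carried by the samples and not by their span. This multi-sample problem is the one to which the SQ lower bound applies.

**Model 1.3 (Spiked Wigner).** Let $G$ be an $n\times n$ GOE matrix, with variance $1$ off the diagonal and $2$ on it. Let $\mathcal W_t(x)$ be the law of $xx^\top+\sqrt t\,G$, and let $\mathcal W_t$ be the mixture over $x\sim BR(n,\rho)$. The signal-to-noise ratio is $\sqrt{n/t}$.

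### 1.2 Estimation and hypothesis testing

Estimation asks for $\pm x$. Testing asks to distinguish $\mathcal P_\sigma$ from $\mathcal Q$, or $\mathcal W_t$ from $\mathcal W_t(0)$. The *advantage* of a test is the difference between its acceptance probabilities under the two hypotheses. A test is *strong* if its advantage is $1-o(1)$.

All limits are taken as $d\to\infty$. Algorithms are randomized and know the parameters. As is customary for reductions between Gaussian models, they may compute with real numbers and sample Gaussians.

### 1.3 Planted clique framework

Let $g\in\{1,k\}$, and divide $N$ vertices into $g$ known parts of equal size. The task is to distinguish $G(N,1/2)$ from the same graph with a clique planted on $k/g$ uniformly random vertices of each part.

**Conjecture 1.4.** If $k=o(\sqrt N)$, every polynomial-time test has advantage $o(1)$.

The case $g=1$ is the *planted clique conjecture*. The case $g=k$ is the *partite planted clique conjecture* of Brennan and Bresler [BB20].

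### 1.4 Our results

**Theorem 1.5 (Hardness below $d$ samples).** Let $\log^3d/\sqrt d\le\rho=o(1)$ and $0\le\sigma\le1/2$. Suppose that either

1. the partite planted clique conjecture holds and $n=o(d/\log d)$, or
2. the planted clique conjecture holds and $n=o\big(\rho^{-1}\sqrt{d/\log d}\big)$.

Then every polynomial-time test between $\mathcal P_\sigma$ and $\mathcal Q$ has advantage $o(1)$. If also $n\ge C\rho d\log d$ for a large absolute constant $C$, every polynomial-time estimator succeeds with probability $o(1)$.

The proof rests on an unconditional equivalence, which holds for every planted vector.

**Theorem 1.6 (Equivalence with the spiked Wigner model).** For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. For $n\le(1-\delta)d$ and $0\le\sigma\le1/2$, there are polynomial-time maps $\Psi,\Psi'$ such that, for all $x\in\mathbb R^n$,
$$d_{TV}\big(\Psi(\mathcal W_{cd}(x)),\ \mathcal P_\sigma(x)\big)=O(1/d),\qquad d_{TV}\big(\Psi'(\mathcal P_0(x)),\ \mathcal W_{Cd}(x)\big)=O(1/d).$$
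Moreover, a strong polynomial-time test for $\mathcal P_0$ gives one for $\mathcal W_{cd}$, and one for $\mathcal W_{Cd}$ gives one for $\mathcal P_0$.

The last theorem identifies the exact sample size at which the absence of noise becomes useful.

**Theorem 1.7 (Transition at $n=d$).** Let $\rho\ge d^{-1/2}$.

1. If $n\le d-1$ and $\sigma\le d^{-6}$, then $\mathbb E_x\,d_{TV}(\mathcal P_0(x),\mathcal P_\sigma(x))=O(1/d)$.
2. If $n\ge d$ and $\sigma=0$, both estimation and testing can be solved in polynomial time with probability $1-o(1)$.

**Implication.** For $\sigma=0$ and $\rho=d^{-\alpha}$ with $0<\alpha<1/2$, the sample complexities are as follows.

| Algorithms | Assumption | Samples |
|---|---|---|
| Unrestricted | none | $O(\rho d\log d)$ |
| Polynomial time | partite planted clique | between $\Omega(d/\log d)$ and $d$ |
| Polynomial time | Model 1.3 is hard at some constant signal-to-noise ratio | $\Theta(d)$ |
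| Polynomial time | the noisy model is hard, as predicted in [DH23] | exactly $d$ |
| SQ, polynomially many queries [DH23] | none | $\tilde\Omega(\rho^2d^2)$ |

The assumption in the third row is the conjectured hardness of sparse PCA below the spectral threshold [DKWB24]. Under any of the three assumptions, efficient algorithms surpass the bound of [DH23] by a factor $\tilde\Theta(\rho^2d)$ and no more.

Ding and Hua also ask for cryptographic hardness of the noisy model. Theorem 1.5 gives hardness by reduction for their exact distribution in part of the range. For example, the ordinary planted clique conjecture covers the point $\rho=d^{-0.499}$, $n=\rho^2d^{1.99}$ that they use to illustrate their bound.

### 1.5 Background and prior work

#### 1.5.1 Lower bounds for restricted algorithms

After [DH23], Diakonikolas, Kane, Ren and Sun [DKRS23] proved SQ lower bounds for all hidden distributions that match Gaussian moments, including discrete ones. For other hidden distributions, this gives larger separations between SQ algorithms and LLL. Such bounds place no limit on lattice-based algorithms.

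#### 1.5.2 Lower bounds by reduction

Continuous LWE [BRST21] gives hardness for hidden distributions with many noisy components. Planted clique has been reduced to sparse PCA and to sparse Gaussian mixtures [BR13, BBH18, BB19, BB20].

The closest work to Theorem 1.6 is that of Bresler and Harbuzova [BH25]. They prove that the spiked covariance and spiked Wigner models are equivalent on a large part of their parameter ranges. Up to a random rescaling of $x$, the spiked covariance model is Model 1.2 with $\sigma=1$, so it retains the full noise in the hidden direction. We know of no earlier reduction establishing hardness for Model 1.2 with $\sigma=0$.

#### 1.5.3 Wishart and GOE matrices

A centered and rescaled Wishart matrix converges to GOE in total variation exactly when $n\ll d^{1/3}$ [BDER16, JL15]. This yields the noiseless equivalence in that range. There, however, the spike cannot be detected even when $x$ is known. Theorem 4.1 replaces closeness by a decomposition, which holds for $n$ proportional to $d$.

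## 2 Preliminaries

### 2.1 Notations

For matrices, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The Wishart law $\mathrm{Wish}_n(m)$ is the law of $VV^\top$ for a standard Gaussian $V\in\mathbb R^{n\times m}$. For $m\ge n$ its density is proportional to
$$\det(S)^{(m-n-1)/2}\,e^{-\operatorname{tr}S/2}\,\mathbf 1_{S\succ0}.$$

The letter $X$ denotes a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The letter $H$ denotes an $a\times a$ quaternionic Hermitian matrix with eigenvalues $h_1\le\dots\le h_a$. Let $G_t$ and $H_t$ be independent Brownian motions in these two spaces, with densities at time $t$
$$\gamma_t(X)\propto e^{-\sum_i\lambda_i^2/4t},\qquad \gamma_t'(H)\propto e^{-\sum_lh_l^2/2t}.$$
Thus $G_t$ has the law of $\sqrt t\,G$.

Passing to eigenvalues produces the Jacobians $\prod_{i<j}(\lambda_j-\lambda_i)$ and $\prod_{l<l'}(h_{l'}-h_l)^4$ [AGZ10]. On functions of the eigenvalues, the generator of $H_t$ is therefore
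$$\mathcal L_H=\frac12\sum_l\partial_l^2+2\sum_{l\ne l'}\frac{\partial_l}{h_l-h_{l'}}.\tag{2.1}$$

### 2.2 Probability facts

**Fact 2.1 (Extreme eigenvalues).** Let $n,a\le m$.

1. There is an absolute constant $C_0$ such that, with probability at least $1-e^{-m}$, both $\|G_\theta\|$ and $\|H_\theta\|$ are at most $C_0\sqrt{tm}$ for all $\theta\le t$.
2. The singular values of a standard Gaussian $n\times m$ matrix all lie within $\sqrt n+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ [DS01].

Part 1 is the usual net bound combined with Lévy's maximal inequality.

**Fact 2.2 (FKG inequality [KR80]).** Let $z_1<\dots<z_n$ have density proportional to $\prod_{i<j}(z_j-z_i)^\beta\prod_iw(z_i)$, where $\beta>0$. Reweighting this law by a nonnegative function that is nondecreasing in each coordinate does not increase $\mathbb P(z_1\le y)$.

The FKG inequality applies because $(z_j-z_i)_+$ is log-supermodular, and hence so is the density.

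**Fact 2.3 (Hargé [Har04]).** Let $\xi$ be a centered Gaussian vector. Let $\xi'$ have the law of $\xi$ reweighted by a log-concave function. Then $\mathbb EF(\xi'-\mathbb E\xi')\le\mathbb EF(\xi)$ for every convex $F$.

**Fact 2.4 (Carbery–Wright [CW01]).** If $f$ is a polynomial of degree at most $D$ in independent standard Gaussians and $\mathbb Ef^2\ge1$, then $\mathbb P(|f|\le\varepsilon)=O(D\varepsilon^{1/D})$.

## 3 Overview of techniques

### 3.1 The noiseless model is additive

The law of $Z$ is invariant under rotations on the right. For $n\le d$ we can therefore resample $Z$ from $S=ZZ^\top$ as $S^{1/2}O$, where $O$ is a uniformly random $n\times d$ matrix with orthonormal rows. Under $\mathcal P_0(x)$,
$$ZZ^\top=xx^\top+W,\qquad W\sim\mathrm{Wish}_n(d-1).\tag{3.1}$$
There are no cross terms between signal and noise. So if $W$ is close in law to $\sqrt t\,G+\Xi$ for an independent matrix $\Xi$, the reduction only has to add $\Xi$ to its input.

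### 3.2 Running the heat equation backwards

To find $\Xi$ we must apply the backward heat flow to the Wishart density, whose main factor is a power $\det(S)^a$. The backward flow need not preserve positivity. For this function, however, it coincides with the *forward* flow of an auxiliary $a\times a$ quaternionic matrix. This is a known duality for characteristic polynomials [BH01, Des09], and we include a short proof.

Approximate backward heat flow was applied to single matrix entries in [EPRSY10]. Truncated signed kernels were used for statistical reductions in [LBP24].

### 3.3 Controlling the truncation

We restrict the dual expression to a convex cone on which it is positive and log-concave. It vanishes on the boundary of this cone. By optional stopping, the truncation error is then at most the probability that a Brownian bridge leaves the cone. Facts 2.2 and 2.3 show that both ends of the bridge lie deep inside.

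## 4 Decompositions of Wishart and GOE matrices

**Theorem 4.1.** For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $n\le(1-\delta)m$ and $W\sim\mathrm{Wish}_n(m)$. There are random symmetric matrices $\Xi,\Xi'$, independent of $G$ and $W$, such that
$$d_{TV}\big(\sqrt{cm}\,G+\Xi,\ W\big)\le e^{-\Omega(m)},\qquad d_{TV}\big(W+\Xi',\ \sqrt{Cm}\,G\big)\le e^{-\Omega(m)}.$$
Both matrices can be sampled in time $\mathrm{poly}(m)$ with total variation error $O(1/m)$.

In this section $m$ is large, and constants may depend on $\delta$. The distributions defined below can be normalized and sampled by Lemma A.1.

### 4.1 A harmonic polynomial

Define
$$K(X,H)=\prod_{l=1}^a\det(X+h_lI),\qquad K_+(X,H)=\prod_{i,l}(\lambda_i+h_l)_+ .$$
Consider the open convex cone $\mathcal C=\{(X,H):\lambda_1+h_1>0\}$. Then $K_+=K\mathbf 1_{\mathcal C}$, and $K$ vanishes on the boundary of $\mathcal C$.

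**Lemma 4.2.** For every symmetric $S$, the process $K(S+G_t,H_t)$ is a martingale with initial value $\det(S)^a$.

*Proof.* The function $K$ is symmetric in the $h_l$, so it is a polynomial in the entries of $X$ and $H$. It suffices to show that $(\mathcal L_X+\mathcal L_H)K=0$ at generic points, where $\mathcal L_X$ is the generator of $G_t$.

Put $R_l=(X+h_lI)^{-1}$. For symmetric $A$ we have $\mathbb E(\operatorname{tr}AG)^2=2\operatorname{tr}A^2$ and $\mathbb E\operatorname{tr}(AGAG)=\operatorname{tr}A^2+(\operatorname{tr}A)^2$. Therefore
$$
\begin{aligned}
\frac{\mathcal L_XK}{K}&=\frac12\,\mathbb E\Big[\Big(\sum_l\operatorname{tr}R_lG\Big)^2-\sum_l\operatorname{tr}(R_lGR_lG)\Big]\\
&=\sum_{l\ne l'}\operatorname{tr}R_lR_{l'}-\frac12\sum_l\big((\operatorname{tr}R_l)^2-\operatorname{tr}R_l^2\big).
\end{aligned}
$$
By (2.1), after symmetrizing the second sum,
$$\frac{\mathcal L_HK}{K}=\frac12\sum_l\big((\operatorname{tr}R_l)^2-\operatorname{tr}R_l^2\big)+\sum_{l\ne l'}\frac{\operatorname{tr}(R_l-R_{l'})}{h_l-h_{l'}}.$$
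The two expressions cancel because $R_l-R_{l'}=-(h_l-h_{l'})R_lR_{l'}$. ∎

### 4.2 A Gaussian component of the Wishart matrix

We may assume that $m-n$ is odd. Otherwise we decompose $\mathrm{Wish}_n(m-1)$ and add an independent $\mathrm{Wish}_n(1)$ matrix to $\Xi$. Set
$$a=\frac{m-n-1}2\ge\frac{\delta m}3,\qquad r=\frac{\delta^2m}{16},\qquad t=cm.$$
Choose $c$ so small that
$$C_0\sqrt{tm}\le r/100,\qquad t\le r/10,\qquad nt/(2a)\le r/40.$$
Draw $(X,H)$ from the density proportional to
$$K_+(X,H)\,e^{-\operatorname{tr}X/2}\,\gamma'_t(H),\tag{4.1}$$
and let $\Xi=X-tI$.

**Lemma 4.3.** With probability $1-e^{-\Omega(m)}$, we have $\|H\|\le r/10$ and $\lambda_1\ge0.9r$.

*Proof.* We bound three quantities.

*The average eigenvalue $\bar h$ of $H$.* Write $H=H^\circ+\bar hI$ and $X=X^\circ-\bar hI$, with $H^\circ$ traceless. This linear change of variables satisfies $K_+(X,H)=K_+(X^\circ,H^\circ)$. The density depends on $\bar h$ only through $\exp(n\bar h/2-a\bar h^2/2t)$. Hence $\bar h\sim\mathcal N(nt/2a,\ t/a)$, and $|\bar h|\le r/20$ with probability $1-e^{-\Omega(m)}$.

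*The spread $h_a-h_1$.* Condition on $X$. The function $\log K_+(X,H)$ has the form $\sum_l\phi(h_l)$ with $\phi$ concave, so it is concave in $H$. The conditional law of $H$ is invariant under conjugation by signed permutation matrices, so its mean is a multiple of $I$.

The function $F(H)=(h_a-h_1-r/40)_+$ is convex and is unchanged by adding multiples of $I$. Fact 2.3 gives
$$\mathbb P(h_a-h_1>r/20\mid X)\le\frac{40}r\,\mathbb E\big(2\|H_t\|-r/40\big)_+\le e^{-\Omega(m)},$$
where the last step uses Fact 2.1 and Cauchy–Schwarz. Together with the bound on $\bar h$, this gives $\|H\|\le r/10$.

*The sum $\lambda_1+h_a$.* Condition on $H$, and let $\lambda_i'=\lambda_i+h_a$. The law of $X+h_aI$ is $\mathrm{Wish}_n(m)$ reweighted by
$$\prod_{i,l}\Big(1-\frac{h_a-h_l}{\lambda_i'}\Big)_+,$$
which is nondecreasing in each $\lambda'_i>0$. Since $\sqrt m-\sqrt n\ge2\sqrt r$, Facts 2.2 and 2.1 give $\mathbb P(\lambda_1+h_a<r)\le2e^{-r/2}$. On the remaining event, $\lambda_1\ge r-\|H\|\geq 0.9r$. ∎

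*Proof of the first bound in Theorem 4.1.* Let $S=\Xi+\sqrt t\,G$. Given $(S,X,H)$, run a Brownian bridge of duration $t$ from $(S,0)$ to $(X,H)$. Let $\mathcal E$ be the event that the bridge stays in $\mathcal C$, and let $\pi(S,X,H)$ be its conditional probability.

We claim that, conditioned on $\mathcal E$, the matrix $S$ has *exactly* the law $\mathrm{Wish}_n(m)$. Completing the square gives
$$e^{-\operatorname{tr}X/2}\,\gamma_t(S-X+tI)=e^{-nt/4}\,e^{-\operatorname{tr}S/2}\,\gamma_t(X-S).$$
So the conditional density of $S$ is proportional to
$$e^{-\operatorname{tr}S/2}\iint K_+(X,H)\,\pi(S,X,H)\,\gamma_t(X-S)\,\gamma_t'(H)\,dX\,dH=e^{-\operatorname{tr}S/2}\;\mathbb E\big[K(S+G_t,H_t)\mathbf 1_{\tau>t}\big],$$
where $\tau$ is the first time $\theta$ at which $(S+G_\theta,H_\theta)\notin\mathcal C$.

If $S\not\succ0$, then $\tau=0$ and the expectation is zero. If $S\succ0$, apply optional stopping to Lemma 4.2 at time $\min(t,\tau)$. As $K$ vanishes at time $\tau$, the expectation equals $\det(S)^a$. This proves the claim, and hence $d_{TV}(S,W)\le\mathbb P(\mathcal E^c)$.

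By Lemma 4.3 and Fact 2.1, with probability $1-e^{-\Omega(m)}$ we have
$$\lambda_1+h_1\ge0.8r,\qquad\lambda_{\min}(S)\ge0.9r-t-r/100\ge0.7r.$$
The function $(X,H)\mapsto\lambda_1+h_1$ is concave, so it is at least $0.7r$ on the segment between the two endpoints of the bridge.

The deviation of the bridge from this segment is independent of the endpoints. It has the law of $(G_\theta-\frac\theta tG_t,\ H_\theta-\frac\theta tH_t)_{\theta\le t}$. With probability at least $1-e^{-m}$, both components have norm at most $r/50$ throughout. In that case $\mathcal E$ holds. ∎

### 4.3 A Wishart component of the Gaussian matrix

*Proof of the second bound in Theorem 4.1.* We may assume that $m$ is even. Otherwise we use $m+1$ and add an independent $\mathrm{Wish}_n(1)$ matrix to $\Xi'$.

Now set $a=m/2$ and $t=Cm$, with $C$ so large that $C_0\sqrt{tm}+9m<t/4$. Draw $(X,H)$ from the density proportional to
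$$K_+(X,H)\,\gamma_t(X-tI)\,\gamma_t'(H),\tag{4.2}$$
and let $\Xi'=tI-X$. Define
$$q_+(Y)=\gamma_t(Y)\,\mathbb EK_+(tI-Y,H_t),\qquad q(Y)=\gamma_t(Y)\,\mathbb EK(tI-Y,H_t).$$
The density of $\Xi'$ is proportional to $q_+$.

*Step 1: the signed function $q$ is an exact solution.* Gaussian tilting and Lemma 4.2 give
$$\int e^{\langle\Theta,Y\rangle}q(Y)\,dY=e^{t\operatorname{tr}\Theta^2}\,\mathbb EK(tI-2t\Theta-G_t,H_t)=t^{na}e^{t\operatorname{tr}\Theta^2}\det(I-2\Theta)^{a}.$$
For small symmetric $\Theta$ we also have $\mathbb Ee^{\langle\Theta,W\rangle}=\det(I-2\Theta)^{-a}$. By uniqueness of Laplace transforms,
$$\mathbb E\,q(Y-W)=t^{na}\gamma_t(Y).\tag{4.3}$$

*Step 2: $q_+=(1+O(e^{-m}))\,q$ on the set $\mathcal B=\{Y\preceq\frac t2I\}$.* Fix $X\succeq\frac t2I$. Put $w(h)=\prod_i(\lambda_i+h)$ and $h_*=-t/4$, and define
$$\tilde w(h)=\begin{cases}w(h),&h\ge h_*,\\ w(h_*)\,e^{4n(h_*-h)/t},&h<h_*.\end{cases}$$
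Since $\lambda_i+h_*\ge t/4$, for $h<h_*$ we have
$$|\lambda_i+h|\le(\lambda_i+h_*)+(h_*-h)\le(\lambda_i+h_*)\,e^{4(h_*-h)/t}.$$
Thus $|w|\le\tilde w$. Also, $\tilde w(h)e^{4nh/t}$ is nondecreasing.

Reweighting $H_t$ by $\prod_le^{-4nh_l/t}$ shifts it by $-4nI$. After this shift, the event $h_1\le h_*$ has probability at most $e^{-m}$ by Fact 2.1. By Fact 2.2, the same bound holds when $H_t$ is reweighted by $\prod_l\tilde w(h_l)$. Therefore
$$\mathbb E\big[|K(X,H_t)|\mathbf 1_{h_1\le h_*}\big]\le2e^{-m}\,\mathbb E\big[K(X,H_t)\mathbf 1_{h_1>h_*}\big].$$
Step 2 follows because $K=K_+$ when $h_1>h_*$.

*Step 3: conclusion.* If $Y\in\mathcal B$, then $Y-W\in\mathcal B$. By Step 2 and (4.3), the density of $W+\Xi'$ on $\mathcal B$ is a constant multiple of $(1+O(e^{-m}))\gamma_t$.

It remains to check that both laws give $\mathcal B$ probability $1-e^{-\Omega(m)}$. For $G_t$ this is Fact 2.1. Given $H$, the law of $X$ is that of $tI+G_t$ reweighted by a nondecreasing function of the eigenvalues. So Facts 2.2 and 2.1 give $\Xi'\preceq\frac t4I$ and $\|W\|\le9m\le t/4$, with the required probability. ∎

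## 5 Computational lower bound below $d$ samples

### 5.1 Proof of Theorem 1.6

A zero spike is mapped to $\mathcal P_\sigma(0)$, so we first compare this law with $\mathcal Q$.

**Lemma 5.1.** For $n\le(1-\delta)d$ and $\sigma\le1$, the $\chi^2$-divergence between $\mathcal P_\sigma(0)$ and $\mathcal Q$, in either order, is $O(n/d)$.

*Proof.* Consider the map
$$Z\mapsto\sqrt{1-\sigma^2}\,Z+\sigma Z',\qquad Z'\sim\mathcal Q\text{ independent}.\tag{5.1}$$
It preserves $\mathcal Q$ and sends $\mathcal P_0(x)$ to $\mathcal P_\sigma(\sqrt{1-\sigma^2}\,x)$. So we may assume $\sigma=0$.

By (3.1), the likelihood ratio $L=d\mathcal P_0(0)/d\mathcal Q$ is proportional to $\det(ZZ^\top)^{-1/2}$. Under $\mathcal Q$, this determinant is a product of independent variables $\chi_j^2$ with $d-n<j\le d$. We have $\mathbb E\chi_j^2=j$ and $\mathbb E\chi_j^{-2}=1/(j-2)$. By Jensen's inequality, both
$$\mathbb E_{\mathcal Q}L^2=\prod_j\frac{\mathbb E\chi_j^{-2}}{(\mathbb E\chi_j^{-1})^2}\qquad\text{and}\qquad\mathbb E_{\mathcal Q}L^{-1}=\prod_j\mathbb E\chi_j^{-1}\,\mathbb E\chi_j$$
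are at most
$$\prod_j\frac j{j-2}=\frac{d(d-1)}{(d-n)(d-n-1)}=1+O(n/d).\qquad∎$$

*Proof of Theorem 1.6.* Apply Theorem 4.1 with $m=d-1$ and $\delta/2$ in place of $\delta$. Take the constant $c$ of Theorem 1.6 to be a quarter of the one in Theorem 4.1. The map $\Psi$ does the following.

1. Divide the input by $1-\sigma^2$, and add GOE noise to reach the variance required by Theorem 4.1.
2. Add $\Xi$, and call the result $S$.
3. Form $S^{1/2}O$ as in Section 3.1, and apply (5.1). If $S\not\succeq0$, output anything.

Put $x'=x/\sqrt{1-\sigma^2}$. The law of $S$ is within $O(1/d)$ of that of $x'x'^\top+W$, uniformly in $x$. By (3.1), the output is within $O(1/d)$ of $\mathcal P_\sigma(x)$.

The map $\Psi'$ computes $ZZ^\top+\Xi'$ and adds GOE noise to reach variance $Cd$.

The statements about strong tests follow because, by Lemma 5.1, an event has probability $o(1)$ under $\mathcal Q$ if and only if it does under $\mathcal P_0(0)$. ∎

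### 5.2 From planted clique to a Bernoulli-Rademacher spike

We need the spike to have the law $BR(n,\rho)$, including the fluctuations of its support size. The next lemma obtains this by adapting known steps: planting the diagonal [BBH19], converting bits to Gaussians [MW15], and spreading the signal by a linear map [BBH18, BB20].

**Lemma 5.2.** Fix $c>0$. Let $n,\rho$ be as in case 1 or case 2 of Theorem 1.5, with $n\ge\sqrt{d/\log d}$. There is a polynomial-time reduction from the corresponding clique problem, with $\Theta(n)$ vertices and $k=o(\sqrt n)$, that maps the null law to $\mathcal W_{cd}(0)$ and the planted law to $\mathcal W_{cd}$. Its total variation error is $o(1)$.

*Proof.* For a large constant $C_1$, set
$$k=\Big\lceil C_1n\sqrt{\tfrac{\log d}d}\Big\rceil,\qquad \ell=\lfloor n/k\rfloor,\qquad B=\lceil2\rho \ell\rceil,\qquad\mu=\frac1{10\sqrt{\log d}}.$$
In both cases $n=o(d/\log d)$, so $k=o(\sqrt n)$. Also $\ell=\Theta(\sqrt{d/\log d})$, so $\rho \ell\ge\log^2d$ for large $d$. Let $N$ be the largest multiple of $4g$ that is at most $n/2$. The input graph has $N/4$ vertices.

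*Step 1: loops.* Enlarge each part to size $N/g$, joining the new vertices to all others by fair coins. In each part, draw a number from $\mathrm{Bin}(N/g,1/2)$ and put loops on that many vertices, starting with all the old ones. This is possible in every part except with probability $ge^{-N/8g}=o(1)$. Then permute each part uniformly.

Under the null, all edges and loops are independent fair bits, up to error $o(1)$. In the planted case, compare with the ideal law in which the clique $T$ has all its edges and loops and the other bits are fair. In both laws, given the set of loops, $T$ is uniform among its subsets with $k/g$ vertices per part. So the two laws differ only in the marginal of the loop set. The $\chi^2$-divergence of the ideal marginal from the uniform one is
$$\mathbb E\,2^{|T\cap T'|}-1\le(1+k/N)^k-1=o(1),$$
where $T'$ is an independent copy of $T$.

*Step 2: Gaussian entries.* Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $0.4/\mu$. The conditioning removes mass at most $d^{-7}$. Since $e^{0.4}<3/2$, we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density.

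Replace each bit $b$ by a sample from $f_b$, and add an independent $\mathcal N(0,1)$ to each diagonal entry. Up to error $o(1)$, the result is $Y=\mu vv^\top+G'$ with $G'$ an $N\times N$ GOE matrix. Here $v$ is the indicator of $T$, and $v=0$ under the null.

*Step 3: spreading.* Cut each part into blocks of size $B$ and at most one smaller block. Give each block its own $B$ coordinates of $\mathbb R^n$. This uses at most $N+gB\le n/2+3\rho n\le n$ coordinates.

Define $A\in\mathbb R^{n\times N}$ as follows. For each vertex $i$, independently draw $b_i\sim\mathrm{Bin}(\ell,\rho)$. Column $i$ has independent random signs in the first $b_i$ coordinates of its block, and zeros elsewhere. Finally, permute the rows of $A$ uniformly.

By the Chernoff bound, all $b_i\le B$ with probability $1-o(1)$. Given the $b_i$, each block of $A$ has independent centered entries bounded by $1$. So with probability at least $1-2Ne^{-B}$ we have $\|A\|^2\le C_2B$, for an absolute constant $C_2$ [Ver18, Theorem 4.4.5].

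Suppose that no block contains two clique vertices. This always holds when $g=k$. When $g=1$ it fails with probability $O(k^2B/N)=O(k\rho)$, which is $o(1)$ in case 2. Then $s=Av$ has $\mathrm{Bin}(k\ell,\rho)$ nonzero entries, which are uniform signs in uniform positions. Since $n-k\ell<k$,
$$d_{TV}\big(\mathrm{Bin}(k\ell,\rho),\mathrm{Bin}(n,\rho)\big)\le k\rho\,\max_j\mathbb P\big(\mathrm{Bin}(k\ell,\rho)=j\big)=O\big(k\sqrt{\rho/n}\big)=o(1).$$
Hence $x=s/\sqrt\rho$ is within $o(1)$ of $BR(n,\rho)$.

*Step 4: restoring GOE noise.* We have $AYA^\top=\mu\rho\,xx^\top+AG'A^\top$. Given $A$, for symmetric $\Theta$,
$$\operatorname{Var}\langle\Theta,AG'A^\top\rangle=2\|A^\top\Theta A\|_F^2\le2(C_2B)^2\|\Theta\|_F^2.$$
We can therefore add a Gaussian matrix, with covariance computed from $A$, that makes the noise equal to $C_2B\cdot G$ with $G$ independent of $(A,v)$.

After division by $\mu\rho$, the coefficient of $G$ is at most $30C_2\ell\sqrt{\log d}\le30C_2\sqrt d/C_1$. For large $C_1$ this is at most $\sqrt{cd}$, and we add GOE noise to reach equality. ∎

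### 5.3 Estimation

**Lemma 5.3.** Let $\rho\ge d^{-1/2}$, $\sigma\le1/2$ and $C\rho d\log d\le n\le d/2$, for a large absolute constant $C$.

1. If $\sigma=0$, exhaustive search recovers $\pm x$ with probability $1-o(1)$.
2. An estimator with success probability $p$ gives a test with advantage at least $p-o(1)$, at polynomial extra cost.

*Proof.* Put $s=\sqrt\rho\,x$. With probability $1-o(1)$ we have $\rho n/2\le\|s\|^2\le2\rho n$.

For part 1, use $\Psi'$ to obtain $Y\sim\mathcal W_t(x)$ with $t=O(d)$. Minimize $\|Y-s's'^\top/\rho\|_F$ over $s'\in\{0,\pm1\}^n$. Consider a candidate, signed so that $\langle s,s'\rangle\ge0$, that differs from $s$ in $j\ge1$ places. The matrix $\Delta=(ss^\top-s's'^\top)/\rho$ satisfies
$$\|\Delta\|_F^2\ge\frac{\|s-s'\|^2\,\|s+s'\|^2}{2\rho^2}\ge\frac{jn}{4\rho}.$$
This candidate beats $s$ with probability at most $e^{-\|\Delta\|_F^2/16t}\le d^{-2j}$. There are at most $(2n)^j\le d^j$ such candidates, so a union bound applies.

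For part 2, accept if the estimate is a multiple of some nonzero $s'\in\{0,\pm1\}^n$ with
$$\|s'\|^2\le2\rho n,\qquad \|Z^\top s'\|^2/\|s'\|^2\ge d+n/4.$$
For $s'=s$, the ratio has the law $(\|x\|+\sigma\xi)^2+\chi^2_{d-1}$ with $\xi\sim\mathcal N(0,1)$. It passes the threshold with probability $1-o(1)$, because $\|x\|^2\ge n/2$ and $n\gg\sqrt d$.

Under $\mathcal Q$, the ratio is $\chi_d^2$ for each fixed $s'$. The probability that any $s'$ passes is at most $(2n+1)^{2\rho n}e^{-n^2/128d}=o(1)$. ∎

### 5.4 Proof of Theorem 1.5

A test may discard samples, so we may increase $n$ to at least $\sqrt{d/\log d}$. The hypotheses are preserved because $\rho=o(1)$, and $d$ is now polynomial in $n$.

Compose Lemma 5.2 with the map $\Psi$ for $\delta=1/2$. Up to error $o(1)$, planted graphs are sent to $\mathcal P_\sigma$ and null graphs to $\mathcal P_\sigma(0)$. By Lemma 5.1, the latter is within $o(1)$ of $\mathcal Q$. A test whose advantage does not tend to zero would thus contradict Conjecture 1.4. The claim about estimators follows from Lemma 5.3. ∎

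## 6 The transition at $n=d$

### 6.1 Small noise is invisible with $d-1$ samples

*Proof of Theorem 1.7, part 1.* Discarding rows cannot increase the distance, so let $n=d-1$. Put
$$E=(x+\sigma v_0)(x+\sigma v_0)^\top-xx^\top,\qquad\text{so that}\qquad\mathbb E\|E\|\le3\sigma d.$$
By (3.1) and convexity, it suffices to bound $d_{TV}(W,W+E)$ for fixed $E$ and $W\sim\mathrm{Wish}_n(n)$.

The density of $W$ is $p(W)\propto\det(W)^{-1/2}e^{-\operatorname{tr}W/2}$. If $\lambda_{\min}(W)\ge d^{-3}$ and $\|E\|\le d^{-4}$, then $W-E\succ0$ and
$$\log\frac{p(W-E)}{p(W)}\ge\tfrac12\operatorname{tr}(W^{-1}E)+\tfrac12\operatorname{tr}E\ge-d^4\|E\|.$$
The least singular value of an $n\times n$ Gaussian matrix is below $\varepsilon$ with probability $O(\varepsilon\sqrt n)$ [SST06]. So $\lambda_{\min}(W)<d^{-3}$ has probability $O(1/d)$, and
$$d_{TV}(W,W+E)=\mathbb E\Big(1-\frac{p(W-E)}{p(W)}\Big)_+\le O(1/d)+d^4\|E\|.$$
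This bound is trivial when $\|E\|>d^{-4}$. Averaging over $E$ gives $O(1/d+\sigma d^5)=O(1/d)$. ∎

### 6.2 Lattice reduction succeeds with $d$ samples

We save one sample over [ZSWB22] by using the constraint $\|u\|=1$. It provides a single integer relation, which we find with a lattice of Lagarias–Odlyzko type [LO85]. As in [ZSWB22], spurious relations are excluded by Fact 2.4.

*Proof of Theorem 1.7, part 2.* It suffices to treat $n=d$, since the first $d$ entries of $x$ determine $u$ and hence all other entries. Let $s=\sqrt\rho\,x$, which is nonzero with probability $1-o(1)$. Then $S=ZZ^\top$ is almost surely invertible, and
$$\langle ss^\top,S^{-1}\rangle=\rho\,\|Z^{-1}x\|^2=\rho.\tag{6.1}$$

*There are no other small relations.* We claim that, with probability $1-o(1)$, every nonzero symmetric integer matrix $M$ with entries at most $2^{d^2+1}$ in absolute value satisfies
$$|\langle M,S^{-1}\rangle|\ge2^{-2d^6}.\tag{6.2}$$
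Write $S=xx^\top+VV^\top$ with $V\in\mathbb R^{d\times(d-1)}$ Gaussian. For fixed $x$ and $M$, the function $f(V)=\langle M,\operatorname{adj}S\rangle$ is a polynomial of degree at most $2(d-1)$.

By Cauchy–Binet, its part of degree $2(d-1)$ is $y^\top My$, where $y$ is the vector of signed maximal minors of $V$. This part has integer coefficients. It is nonzero because $y$ ranges over all of $\mathbb R^d$. A monomial of top degree has the same coefficient as the corresponding product of monic Hermite polynomials in the Hermite expansion of $f$. Hence $\mathbb Ef^2\ge1$.

Fact 2.4 gives $\mathbb P(|f|\le2^{-d^6})=O(d\,2^{-d^5/2})$, and there are at most $2^{d^4}$ choices of $M$. By Markov's inequality, $\det S\le(\operatorname{tr}S/d)^d\le d^{2d}$ with probability at least $1-1/d$. Since $\langle M,S^{-1}\rangle=f/\det S$, we obtain (6.2).

*The algorithm.* Let $\Gamma=2^{d^7}$. Round $\Gamma S^{-1}$ and $\Gamma\rho$ to an integer matrix $\hat A$ and an integer $\hat\rho$. Consider the lattice of points
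$$\big(M,\ j,\ \langle M,\hat A\rangle-j\hat\rho\big),\qquad M\text{ a symmetric integer matrix},\quad j\in\mathbb Z.$$
Its rank is $D=d(d+1)/2+1$. By (6.1), the point with $(M,j)=(ss^\top,1)$ has norm at most $2d^2$.

In polynomial time, LLL finds a nonzero lattice point within a factor $2^{D/2}$ of the shortest [LLL82]. This point has norm at most $2^{d^2}$, so
$$|\langle M-jss^\top,S^{-1}\rangle|=|\langle M,S^{-1}\rangle-j\rho|\le(d^2+2)\,2^{d^2}/\Gamma<2^{-2d^6}.$$
By (6.2), $M=jss^\top$. The point is nonzero, so $j\neq0$, and we read off $\pm s$.

*Testing.* Accept if the algorithm returns a nonzero $s'\in\{0,\pm1\}^d$ with $|s'^\top S^{-1}s'/\rho-1|\le2^{-d^2}$. Under $\mathcal Q$, for each fixed $s'$ the variable $\|s'\|^2/(s'^\top S^{-1}s')$ is $\chi_1^2$, whose logarithm has bounded density. The acceptance probability under $\mathcal Q$ is therefore $O(3^d2^{-d^2})$. ∎

## 7 Conclusion and discussions

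Under the partite planted clique conjecture, the noiseless problem has a statistical-computational gap, and lattice reduction attains the polynomial-time threshold up to a factor $O(\log d)$. Two questions remain open.

- Can a planted clique assumption give hardness all the way to $n=d-1$? Our reduction from the spiked Wigner model loses only a constant factor. The logarithm comes from converting bits to Gaussians.
- Is the model with inverse polynomial noise hard throughout $d\le n\ll\rho^2d^2$, as [DH23] predicts? Our method also applies to $\sigma=0$, so by Theorem 1.7 it cannot reach that range.

## References

- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
- [AK91] D. Applegate, R. Kannan. Sampling and integration of near log-concave functions. STOC 1991.
- [BB19] M. Brennan, G. Bresler. Optimal average-case reductions to sparse PCA. COLT 2019.
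- [BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
- [BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.
- [BBH19] M. Brennan, G. Bresler, W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT 2019.
- [BDER16] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 2016.
- [BH01] E. Brézin, S. Hikami. Characteristic polynomials of real symmetric random matrices. *Comm. Math. Phys.*, 2001.
- [BH25] G. Bresler, A. Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation. arXiv:2503.02802.
- [BR13] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
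- [BRST21] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [Des09] P. Desrosiers. Duality in random matrix ensembles for all $\beta$. *Nuclear Phys. B*, 2009.
- [DH23] J. Ding, Y. Hua. SQ lower bounds for random sparse planted vector problem. arXiv:2301.11124.
- [DK22] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT 2022.
- [DKRS23] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023; arXiv:2403.04744.
- [DKWB24] Y. Ding, D. Kunisky, A. Wein, A. Bandeira. Subexponential-time algorithms for sparse PCA. *Found. Comput. Math.*, 2024.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
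- [EPRSY10] L. Erdős, S. Péché, J. Ramírez, B. Schlein, H.-T. Yau. Bulk universality for Wigner matrices. *Comm. Pure Appl. Math.*, 2010.
- [Har04] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields*, 2004.
- [JL15] T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.*, 2015.
- [KR80] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.
- [LBP24] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.
- [LLL82] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- [LO85] J. Lagarias, A. Odlyzko. Solving low-density subset sum problems. *J. ACM*, 1985.
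- [LV07] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
- [MW15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.
- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- [SST06] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022; arXiv:2112.03898.

## A Deferred proof from Section 4

We use the following form of log-concave sampling [AK91, LV07]. Suppose an explicit polytope in $\mathbb R^D$ contains a given ball of radius $r_0$ and has diameter at most $R_0$. Let $F$ be convex, $L$-Lipschitz and efficiently computable on it. Then the density proportional to $e^{-F}$ on the polytope can be sampled with total variation error $\varepsilon$ in time $\mathrm{poly}(D,R_0/r_0,LR_0,1/\varepsilon)$.

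**Lemma A.1.** Let $n,a\le m$ and $t=\Theta(m)$. The functions (4.1) and (4.2) are integrable. Under either law, $X$ can be sampled in time $\mathrm{poly}(m)$ with total variation error $O(1/m)$.

*Proof.* Given its eigenvalues, $X$ has Haar eigenvectors. So it suffices to sample
$$z=(-\lambda_n,\dots,-\lambda_1,h_1,\dots,h_a).$$
This vector is supported on the cone $z_1<\dots<z_{n+a}$, with density proportional to
$$e^{-U(z)}\prod_{i<j}(z_j-z_i)^{\beta_{ij}},\qquad\beta_{ij}\in\{1,4\}.$$
For (4.1) and (4.2) respectively,
$$U=\sum_l\frac{h_l^2}{2t}+\sum_i\frac{\lambda_i}2,\qquad U=\sum_l\frac{h_l^2}{2t}+\sum_i\frac{(\lambda_i-t)^2}{4t}.$$
Both densities are log-concave. We show that almost all their mass lies in a polytope to which the sampling theorem applies.

*The coordinates are polynomially bounded.* On the cone, both $U(z)$ and $\langle z,\nabla U(z)\rangle$ are at least $\frac12\|z\|_1-O(m^4)$. For (4.2) this follows by completing squares. For (4.1), use $\lambda_i>-h_1$ to get
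$$\tfrac12\sum_i\lambda_i\ge\tfrac12\|\lambda\|_1-n\|h\|_1,$$
and combine this with $h_l^2/2t\ge(n+1)|h_l|-t(n+1)^2/2$. In particular, both functions are integrable.

The product of differences is homogeneous. Substituting $z\mapsto\theta z$ in the normalizing integral and differentiating at $\theta=1$ gives
$$\mathbb E\langle z,\nabla U(z)\rangle=n+a+\sum_{i<j}\beta_{ij}=O(m^2).$$
Hence $\mathbb E\|z\|_1=O(m^4)$, and $\|z\|_\infty\le m^6$ with probability $1-O(m^{-2})$.

*The gaps are not too small.* Let $\mathcal A_j$ be the event that $\|z\|_\infty\le m^6$ and $z_{j+1}-z_j<m^{-10}$. For $i=1,\dots,m^3$, translate $z_1,\dots,z_j$ to the left by $im^{-10}$. The resulting images of $\mathcal A_j$ are disjoint subsets of the cone. No difference $z_{j''}-z_{j'}$ with $j'<j''$ decreases, and $U$ changes by $O(m\cdot m^5\cdot m^{-7})=o(1)$. Each image therefore has probability at least $(1-o(1))\,\mathbb P(\mathcal A_j)$, so $\mathbb P(\mathcal A_j)=O(m^{-3})$.

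It follows that the polytope
$$\{z:\ \|z\|_\infty\le m^6,\ \ z_{j+1}-z_j\ge m^{-10}\text{ for all }j\}$$
has probability $1-O(m^{-2})$. It contains the ball of radius $1/4$ around $(1,2,\dots,n+a)$, and the negative log-density is convex and $\mathrm{poly}(m)$-Lipschitz on it. The sampling theorem with $\varepsilon=1/m$ completes the proof. ∎
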